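# A $\sqrt n\,L\,k^{o(1)}$-Iteration Combined Phase I–…–Phase $k$ Algorithm for Lexicographic Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear program with $k$ objectives in strict order of priority and with $n$ inequalities and objectives in all. The data are integers, the constraint matrix has full column rank, and a bound $\Delta$ on the subdeterminants is given. Let $L=\log\Delta+k\log n$. We give a deterministic algorithm, in exact real arithmetic, that finds an exact lexicographic optimum or detects infeasibility or unboundedness in $\sqrt n\,L\,k^{o(1)}$ interior-point iterations. Each iteration solves one linear system of order $O(n)$. Solving the levels in turn, or weighting them by powers of a big $\mathcal M$, gives the bound $O(k\sqrt n\log(n\Delta))$. The new bound also holds for lexicographic min-max problems.

**Key words:** Linear programming, Phase I and Phase II, lexicographic optimization, max-min fairness, interior-point algorithm.

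**Abbreviated title:** A combined $k$-phase algorithm for LP

## 1. Introduction

Phase I and Phase II of linear programming (LP) are two objectives, one of which has absolute priority over the other. One may treat them in turn, or merge them by a large weight $\mathcal M$. The combined methods of de Ghellinck and Vial [9], Anstreicher [1] and Todd [17] instead advance on both together. Ye [19] described this setting by a *primary* and a *secondary* objective, and asked for a combined method with the $O(\sqrt nL)$ iteration bound of a single phase. The homogeneous algorithm of Ye, Todd and Mizuno [21] attains that bound.

With two phases, only a constant factor in the iteration count is at stake. Many problems have a long list of priorities, however. Examples are preemptive goal programs, lexicographically smallest solutions, and max-min fair allocations. Their number $k$ of levels can be proportional to the size $n$ of the problem.

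The general methods for such problems are the same two devices. The first solves one LP per level, see for example Nace and Orlin [14]. The second uses weights $\mathcal M^{k-1},\dots,\mathcal M,1$, see Sherali [16] and Namyar et al. [15]. Fiaschi and Cococcioni [6] take $\mathcal M$ infinite and compute with non-Archimedean numbers.

If $\Delta$ bounds the subdeterminants of the data, one LP takes $O(\sqrt n\log(n\Delta))$ iterations, and both devices multiply this bound by $k$. We know of no better published bound in terms of $n$, $k$ and $\Delta$. For lexicographically optimal network flows the factor $k$ was removed by Gallo, Grigoriadis and Tarjan [8], with an argument specific to networks.

This raises the question whether $k$ phases can be combined at nearly the cost of one. We show that they can. Put
$$L=\log\Delta+k\log n,\qquad \psi(k)=2^{O(\sqrt{\log k\,\log\log 4k})}=k^{o(1)} .$$
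For integer data, a constraint matrix of full column rank and a given $\Delta$, our algorithm stops within $O(\sqrt n\,L\,\psi(k))$ iterations, having done one of the following:

1. found that the constraints are infeasible,
2. produced an exact lexicographically optimal solution, or
3. found that some level is unbounded.

If the objectives are linearly independent and $\Delta$ is taken from Hadamard's inequality, then $L$ is at most a constant times the input length. For polynomially bounded entries and $k=\Theta(n)$, the bound falls from $n^{2.5+o(1)}$ to $n^{1.5+o(1)}$, which is the bound for a single objective. There is no gain when $\Delta$ itself is polynomial in $n$.

The proof has three parts. First, one level can magnify errors by a factor as large as $\Delta$, but the product of the magnifications of all levels is $2^{O(L)}$. Second, a block of consecutive levels needs only the constraints that become nearly tight in that block. These sets of constraints are disjoint, so all blocks can be refined simultaneously, each somewhat behind its predecessor. Third, we do not know which levels are ill-conditioned. Each block is therefore solved recursively as if it were well-conditioned. Its answer is checked by a second recursion, and the block is halved if the check fails.

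Several ingredients have known ancestors. Lexicographically optimal bases are treated by Isermann [12]. Our test for nearly tight constraints is a quantitative relative of the LP of Freund, Roundy and Todd [7]. Solving magnified residual problems is iterative refinement [10], and separating variables by scale is the idea behind the layered steps of Vavasis and Ye [18]. From [19] we take the question, but none of the analysis.

## 2. The Combined $k$-Phase Linear Program

Consider
$$\text{(LLP)}\qquad \text{lex minimize}\quad Cx=(c_1^Tx,\dots,c_k^Tx)\qquad\text{subject to}\quad Ax\ge b,$$
where $A\in Z^{m\times d}$, $b\in Z^m$, $C\in Z^{k\times d}$ and $k\ge2$. Let $n=m+k$. Logarithms are to base 2 unless indicated. We assume

**(A1)** $A$ has rank $d$, and an integer $\Delta\ge2$ is known that bounds the absolute value of every subdeterminant of $\begin{pmatrix}A&b\\ C&0\end{pmatrix}$.

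**(A2)** (LLP) has an optimal solution. Its vector of optimal values is $z^*$.

The rank condition holds for any problem in standard form. Assumption (A2) is removed in Section 4. Accuracy is measured in powers of
$$K=\max\{200n,\lceil\Delta^{1/k}\rceil\},\qquad\text{so that}\quad K^k\ge\Delta\quad\text{and}\quad k\log K=O(L).$$

The recursion works with real data. An *instance* consists of affine constraint functions $a_j$ and affine objectives $f_1,\dots,f_{k'}$, $k'\le k$, on a Euclidean space. Its *size* is the number of these functions. The size is at most $n$, and the dimension is at most the size.

Write $\langle y\rangle=\max\{1,\|y\|_\infty\}$. The instance is *normalized* if each of its functions is at most $\langle y\rangle$ in absolute value for all $y$. Equivalently, the absolute values of the coefficients of each function, constant term included, sum to at most 1.

A *chain* for an instance consists of

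- a point $y^*$ with $\|y^*\|_\infty\le1$ and $a(y^*)\ge0$, whose *values* are $z_l=f_l(y^*)$,
- disjoint, possibly empty, sets $J_1,\dots,J_{k'}$ of constraint indices, and
- integers $e_l\ge1$ and multipliers $s_{lj}$ for $j\in J_1\cup\dots\cup J_l$.

We require, for all $l$ and all $y$, that
$$\Big|f_l(y)-z_l-\sum_{j\in J_1\cup\dots\cup J_l}s_{lj}a_j(y)\Big|\le\eta\langle y\rangle, \tag{2.1}$$
$$|s_{lj}|\le K^{e_i+\dots+e_l}\quad(j\in J_i,\ i\le l),\qquad s_{lj}\ge K^{-e_l}\quad(j\in J_l). \tag{2.2}$$
We call $\eta$ the *noise* and $\sum_l e_l$ the *weight* of the chain. A chain is an approximate dual solution for all levels. It appears only in the analysis.

**Lemma 2.1.** Under (A1) and (A2), the instance
$$a_j(y)=\frac{(\Delta Ay-b)_j}{n\Delta^2},\qquad f_l(y)=\frac{\Delta c_l^Ty}{n\Delta^2}$$
is normalized. It has a chain with noise 0, weight at most $3k$, and values $z^*/(n\Delta^2)$.

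**Proof.** Normalization follows from $d+1\le n$.

By (A2), $Cw$ is lexicographically nonnegative whenever $Aw\ge0$. This cone is finitely generated, so $\sum_l\epsilon^lc_l^Tx$ has a minimum on the feasible set for all small $\epsilon>0$. Some basis $B$ of $d$ rows is primal and dual feasible for a sequence $\epsilon\to0$. Hence $x^*=A_B^{-1}b_B$ is feasible, and in each nonzero column of $S=(s_{lj})=CA_B^{-1}$ the first nonzero entry is positive.

Let $J_l$ consist of the columns whose first nonzero entry is in row $l$. The identity
$$C(x-x^*)=S(A_Bx-b_B)$$
shows that $x^*$ solves (LLP), and it gives (2.1) with $\eta=0$ and $y^*=x^*/\Delta$. Cramer's rule gives $\|y^*\|_\infty\le1$.

Every nonzero minor of $S$ is, up to sign, a quotient of two subdeterminants of the data. Its absolute value thus lies in $[1/\Delta,\Delta]$. Take nonzero entries $s_{l_1j_1},s_{l_2j_2},\dots$ with $j_p\in J_{i_p}$ and
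$$i_1\le l_1<i_2\le l_2<\cdots .$$
Any subfamily of them is the diagonal of a triangular submatrix of $S$. Apply this separately to the entries above 1 and below 1 in absolute value. We obtain
$$\sum_p\big|\log_K|s_{l_pj_p}|\big|\le2\log_K\Delta\le2k. \tag{2.3}$$

Let $F(0)=0$, and let $F(l)$ be the largest of $F(l-1)$ and the numbers
$$F(i-1)+\big|\log_K|s_{lj}|\big|\qquad(i\le l,\ j\in J_i,\ s_{lj}\ne0).$$
Unwinding the definition expresses $F(k)$ as a sum of the form (2.3), so $F(k)\le2k$. Put $e_l=1+\lfloor F(l)-F(l-1)\rfloor$. Then $e_i+\dots+e_l\ge F(l)-F(i-1)$, which gives (2.2), and $\sum e_l\le3k$. $\square$

**Lemma 2.2.** Let an instance have a chain with noise $\eta$, and let $\rho_1>0$ and $\rho_{i+1}\ge K^{4e_i}\rho_i$. Let $l\le k'+1$, and suppose that
$$\eta\langle y\rangle\le\rho_1,\qquad a_j(y)\ge-\rho_1\ \text{ for all }j,\qquad f_i(y)\le z_i+\rho_i\ \text{ for all }i<l .$$
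Then $|a_j(y)|\le K^{3e_i}\rho_i$ for $j\in J_i$ and $i<l$. If $l\le k'$, then $f_l(y)\ge z_l-K^{2e_l}\rho_l$.

**Proof.** The first assertion is empty for $l=1$. Suppose it holds for $l$. For $j\in J_i$ with $i<l$,
$$|s_{lj}a_j(y)|\le K^{e_i+\dots+e_l}K^{3e_i}\rho_i\le K^{e_l}\rho_l .$$
For $j\in J_l$ we have $s_{lj}a_j(y)\ge-K^{e_l}\rho_l$. There are fewer than $n$ constraints, so (2.1) gives $f_l(y)-z_l\ge-nK^{e_l}\rho_l$. This implies the second assertion.

If also $f_l(y)\le z_l+\rho_l$, the same estimates give $s_{lj}a_j(y)\le K^{2e_l}\rho_l$ for $j\in J_l$. By (2.2), the first assertion then holds for $l+1$. $\square$

The algorithm solves only ordinary LPs, and only approximately. An *auxiliary LP of size $q$ and precision $D$* has $O(q)$ bounded variables and $O(q)$ inequalities, with coefficients and bounds at most $K^{O(D)}$. A point is known at which all slacks are at least $K^{-O(D)}$. We want a feasible point whose objective error is $K^{-O(D)}$.

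We use the following standard result [13, Theorem 12]. Suppose that a standard-form LP with $q$ variables and cost vector $c$ has all feasible points within distance $R$ of the origin, and a feasible point with all coordinates at least $r_0$. Then $O(\sqrt q\log(qR/(\delta r_0)))$ Newton iterations give a feasible point with objective error at most $\delta\|c\|R$. After slack variables are added, an auxiliary LP of size at most $n$ therefore takes
$$O(\sqrt n\,D\log K)\ \text{iterations}. \tag{2.4}$$

Independent auxiliary LPs whose sizes sum to at most $n$ form a single block-diagonal auxiliary LP, obtained by adding their objectives. We call it a *batch*. Orthogonal factorizations are batched in the same way. Arithmetic, including square roots, is exact.

## 3. The Combined $k$-Phase Method

Let
$$\kappa=\lceil\log k\rceil,\qquad t=2^{\lceil\sqrt{\log k\,\log\log4k}\,\rceil},\qquad r=t\kappa .$$
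For each *height* $h$ of the recursion, put
$$E_h=t^h,\qquad \sigma_h=9(h+1)r^{h+1},\qquad D_h=20(3r)^{h+1}.$$
For $h\ge0$ these satisfy
$$\sigma_h\ge r(9E_h+\sigma_{h-1}),\qquad D_{h-1}/2\ge10E_h+\sigma_{h-1}. \tag{3.1}$$
A procedure at height $h$ receives a normalized instance, and we write $E=E_h$. It is designed for chains of weight at most $E$, but it may be called on other instances.

Given estimates $\hat z_l\in[-1,1]$, a tolerance $\theta>0$ and a level $v\in\{0,\dots,k'\}$, define the convex function
$$g_v(y)=\max\Big\{\langle y\rangle,\ \max_j\frac{-a_j(y)}{\theta},\ \max_{l\le v}\frac{f_l(y)-\hat z_l}{\theta}\Big\}.$$
Suppose that $g_v(y^0)\le3/2$. For any $y$, put $\gamma=g_v(y)$ and $y'=y^0+(y-y^0)/(2\gamma)$. Then
$$g_v(y')\le2,\qquad\text{and}\qquad F(y)=2\gamma F(y')-(2\gamma-1)F(y^0)\ \text{ for every affine }F. \tag{3.2}$$

The algorithm consists of four procedures.

**Procedure 1: Phase I and Constraint Selection.** Given $v$ and $\theta$, solve up to three auxiliary LPs.

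1. Minimize $g_v$ to within $1/2$, obtaining $y^0$. If $g_v(y^0)>3/2$, the procedure *fails*.
2. Let $\mathcal R=\{y:g_v(y)\le2\}$ and $\beta=4K^{4E}\theta$. Find $\bar y\in\mathcal R$ that maximizes $\sum_j\min\{a_j(y),\beta\}$ to within $\beta/4$. Let $T=\{j:a_j(\bar y)\le\beta/2\}$.
3. If $v<k'$, minimize $f_{v+1}$ over $\mathcal R$ to within $\theta$. Let $\mu$ be the value attained.

The first LP has an obvious interior point with $y=0$, and $y^0$ supplies one for the other two.

**Lemma 3.1.** (a) If Procedure 1 does not fail, then
$$|a_j(y)|\le K^{5E}\theta\,g_v(y)\qquad\text{for all }j\in T\text{ and all }y .$$
(b) Suppose that there is a chain of weight at most $E$ and noise at most $\theta$, with $|\hat z_l-z_l|\le\theta$ for $l\le v$. Then $g_v(y^*)=1$, the procedure does not fail, and $T\supseteq J_1\cup\dots\cup J_v$. If $v<k'$, then $|\mu-z_{v+1}|\le K^{4E-1}\theta$.

**Proof.** (a) On $\mathcal R$, each term of the sum in step 2 is concave and lies in $[-\beta/2,\beta]$. Suppose that $j\in T$ and $a_j(y)>12n\beta$ for some $y\in\mathcal R$. Move from $\bar y$ a fraction $1/(8n)$ of the way to $y$. Term $j$ rises to $\beta$, a gain of at least $\beta/2$. The other terms lose at most $3\beta/16$ in total. The net gain exceeds $\beta/4$, contrary to the choice of $\bar y$.

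Hence $|a_j|\le12n\beta$ on $\mathcal R$. By (3.2), $|a_j(y)|\le48n\beta\,g_v(y)$ for all $y$, and $48n\beta\le K^{5E}\theta$.

(b) The equality $g_v(y^*)=1$ is immediate, so step 1 succeeds and $\mu\le z_{v+1}+\theta$. Lemma 2.2 applies to every $y\in\mathcal R$ with $l=v+1$ and $\rho_i=3\theta K^{4(e_1+\dots+e_{i-1})}$. It gives $a_j(y)\le K^{4E}\theta<\beta/2$ for $j\in J_1\cup\dots\cup J_v$, and $f_{v+1}(y)\ge z_{v+1}-K^{4E-1}\theta$. $\square$

**Procedure 2: Block Reduction.** This procedure builds a small instance for a block of consecutive levels. It is based on the following lemma.

**Lemma 3.2.** Let $\xi_1,\dots,\xi_q$ be affine functions on a space of dimension at most $n$, with $q\le n$. Put $\nu(y)=\max\{\langle y\rangle,\max_i|\xi_i(y)|\}$. Let $\chi$ be an affine map into $R^{q'}$. Two orthogonal factorizations give an affine map $\varphi$, defined on a space of dimension at most $q'$, with these properties.

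(a) For every $y$ there is $u$ with $\chi(\varphi(u))=\chi(y)$ and $\langle u\rangle\le\nu(y)$.

(b) If $\nu(y)\le2$ for some $y$, then $\nu(\varphi(u))\le K\langle u\rangle$ for all $u$.

**Proof.** Let $\Phi(y)=(y,\xi(y))$, and let $y^c$ minimize $\|\Phi\|_2$. Let $R_1$ be the triangular factor of the linear part of $\Phi$, and put $G=\sqrt{2n}\,R_1^{-1}$. By orthogonality,
$$\|\Phi(y^c+Gw)\|_2^2=\|\Phi(y^c)\|_2^2+2n\|w\|_2^2 . \tag{3.3}$$
Let $X$ be the linear part of $\chi$. Choose $Q$ with at most $q'$ orthonormal columns whose span contains the rows of $XG$. Define $\varphi(u)=y^c+GQu$.

For (a), write $y=y^c+Gw$. Since $\|\Phi(y)\|_2\le\sqrt{2n}\,\nu(y)$, equation (3.3) gives $\|w\|_2\le\nu(y)$. Take $u=Q^Tw$ and use $XGQQ^T=XG$.

For (b), we have $\|\Phi(y^c)\|_2^2\le8n$. So (3.3) gives $\|\Phi(\varphi(u))\|_2^2\le8n+2n^2\|u\|_\infty^2\le K^2\langle u\rangle^2$. $\square$

Now let the levels be partitioned into consecutive blocks $I_1,I_2,\dots$, with last levels $v_1<v_2<\cdots$ and tolerances $\theta_1\le\theta_2\le\cdots$. Run Procedure 1 at each pair $(v_p,\theta_p)$. If no run fails, let $T_p$ be the sets returned, and put
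$$N_p=T_p\setminus(T_1\cup\dots\cup T_{p-1}),\qquad U_p=K^{5E}\theta_p,\qquad U_0=0 .$$

The *child of $I_p$ with radius $W$* is defined as follows. Let $\chi$ list the functions $a_j$ $(j\in N_p)$ and $f_l-\hat z_l$ $(l\in I_p)$. Let the $\xi_i$ be the components of $\chi/W$, together with the functions $a_j/U_q$ for $j\in N_q$ and $q<p$. Take $\varphi$ from Lemma 3.2. The constraints and objectives of the child are the corresponding components of
$$\chi(\varphi(u))/(KW).$$
The sets $N_p$ are disjoint. Hence **the sizes of the children sum to at most the size of the parent.**

**Lemma 3.3.** Suppose that the parent has a chain of weight at most $E$ and noise $\eta\le\theta_1$, and that $|\hat z_l-z_l|\le\theta_q$ for all $q$ and all $l\in I_q$. Let $W=2$ or $W=U_p$. Then the child of $I_p$ is normalized. It has a chain with exponents $e_l$ and values $(z_l-\hat z_l)/(KW)$, $l\in I_p$, and with noise at most
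$$(\eta+nK^EU_{p-1})/W .$$

**Proof.** Lemma 3.1 gives $|a_j(y^*)|\le U_q$ for $j\in N_q$. The components of $\chi(y^*)$ are at most $U_p$ in absolute value, and also at most 2 by normalization. Thus $\nu(y^*)=1$. By Lemma 3.2(b) the child is normalized. Lemma 3.2(a), applied to $y^*$, gives a feasible point $u^*$ of the child with $\|u^*\|_\infty\le1$ and with the stated values.

For $l\in I_p$, use the sets $J_l\cap N_p$ and the old multipliers. By Lemma 3.1(b), the sets $J_i$ of earlier blocks lie in $T_{p-1}$, and those of $I_p$ lie in $T_p$. So every term omitted from (2.1) has $j\in N_q$ for some $q<p$. At $y=\varphi(u)$ such a term is at most $K^EU_{p-1}K\langle u\rangle$ in absolute value. The right side of (2.1) is at most $\eta K\langle u\rangle$. Now divide by $KW$. $\square$

Both remaining procedures start with a single block and repeatedly *halve* blocks into two consecutive parts whose lengths differ by at most one. Given a chain of weight at most $E_h$, call a block *heavy* if its exponents sum to more than $E_{h-1}$. Halvings occur at no more than $\kappa$ depths, and each depth has fewer than $t$ heavy blocks. Therefore
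$$\text{if only heavy blocks are halved, there are at most } r-1 \text{ halvings.} \tag{3.4}$$

**Procedure 3: Verification.** The call $\mathrm{Verify}_h(\hat z,\theta)$ rejects at once if $k'>E_h$. Otherwise it repeats the following pass, and accepts when every block has been approved.

1. Run Procedure 1 at $(v_p,\theta)$ for every block.
2. For each unapproved block $\{l\}$ of length one, run Procedure 1 at $(l-1,\theta)$. Approve the block if $\mu\ge\hat z_l-K^{4E}\theta$. Otherwise reject.
3. For each longer unapproved block, call $\mathrm{Verify}_{h-1}(0,K^{7E}\theta)$ on its child with radius 2. Approve the block if that call accepts, and halve it otherwise. These calls run simultaneously.

The procedure also rejects if Procedure 1 fails or if there are more than $r$ blocks. It makes at most $\kappa+1$ passes, and at height 0 it makes no recursive call. The children are always normalized, since the point $y^0$ found at $v_p$ has $\nu(y^0)\le3/2$ by Lemma 3.1(a).

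The radius 2 matters here. By normalization, the functions $\chi/2$ never contribute to $\nu$. The test of a level thus does not rely on the estimates for later levels being correct.

**Lemma 3.4.** (a) If there is a chain of weight at most $E_h$ and noise at most $\theta$, with $\|\hat z-z\|_\infty\le\theta$, then $\mathrm{Verify}_h(\hat z,\theta)$ accepts.

(b) Suppose that it accepts an arbitrary normalized instance. Then there are numbers $1\le w_1\le\dots\le w_{k'}\le K^{\sigma_h}$ such that, for all $l$, all $y$ and all $\lambda\ge\theta\langle y\rangle$,
$$a_j(y)\ge-\lambda\ \ (\text{all }j),\quad f_i(y)\le\hat z_i+\lambda w_i\ \ (i<l)\qquad\Longrightarrow\qquad f_l(y)\ge\hat z_l-\lambda w_l . \tag{3.5}$$

**Proof.** We use induction on $h$.

(a) By Lemma 3.1(b), Procedure 1 never fails and every block of length one is approved. By Lemma 3.3, each child has a chain whose noise and values are at most $K^{7E}\theta$ in absolute value. By induction only heavy blocks are halved, and (3.4) applies.

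(b) We define the $w_l$ block by block from the left, in the final partition. Let $\bar w$ be the last number defined before the current block, with $\bar w=1$ for the first block. Let $l$ be in the current block, and let $y$ and $\lambda$ satisfy the premises of (3.5). Then
$$g_v(y)\le\lambda\bar w/\theta\qquad\text{for every }v\ge0\text{ preceding the block}. \tag{3.6}$$

Suppose the block is $\{l\}$. Its approval shows that $f_l-\hat z_l\ge-2K^{4E}\theta$ wherever $g_{l-1}\le2$. The point $y^0$ found at $v=l$ has $g_{l-1}(y^0)\le3/2$ and $f_l(y^0)-\hat z_l\le3\theta/2$. By (3.2),
$$f_l(y)-\hat z_l\ge-(4K^{4E}+3)\theta\,g_{l-1}(y).$$
By (3.6), we may take $w_l=K^{5E}\bar w$.

Suppose the block is longer. Consider the child that was accepted, and let $w_i'$ be its numbers from the induction hypothesis. For $i$ in the block, put $w_i=2K^{7E+1}\bar w\,w'_i$.

By Lemma 3.1(a) and (3.6), $\nu(y)\le\lambda\bar w/\theta$. Lemma 3.2(a) gives a point $u$ with $\langle u\rangle\le\lambda\bar w/\theta$ at which the functions of the child equal $\chi(y)/(2K)$. Put $\lambda'=K^{7E}\lambda\bar w$. Then $\lambda'\ge K^{7E}\theta\langle u\rangle$, and $\lambda w_i/(2K)=\lambda'w_i'$. So $u$ and $\lambda'$ satisfy the premises of (3.5) for the child. Its conclusion, multiplied by $2K$, is $f_l(y)-\hat z_l\ge-\lambda w_l$.

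Each of the at most $r$ blocks multiplies $\bar w$ by at most $K^{9E+\sigma_{h-1}}$. The bound on $w_{k'}$ follows from (3.1). $\square$

The next lemma shows that an accepted answer is accurate even if the instance is worse conditioned than the procedure assumed.

**Lemma 3.5.** Suppose that $\mathrm{Verify}_h(\hat z,\theta)$ accepts, and that the instance has a chain of any weight $E'$ and of noise at most $\theta$. Then
$$\|\hat z-z\|_\infty\le K^{4E'+\sigma_h}\theta .$$

**Proof.** Take $w$ from Lemma 3.4(b), and put $\lambda_l=\theta K^{4(e_1+\dots+e_{l-1})}$. We prove by induction on $l$ that
$$-\lambda_{l+1}w_l\le\hat z_l-z_l\le\lambda_lw_l .$$
The left inequalities for $i<l$ allow us to apply (3.5) with $y=y^*$ and $\lambda=\lambda_l$. This gives the right inequality for $l$.

Let $y^0$ be the point found by Procedure 1 at $v=k'$, and put $\rho_i=3\lambda_iw_i$. For $i<l$ we have $f_i(y^0)\le\hat z_i+2\theta\le z_i+\rho_i$. The other premises of Lemma 2.2 hold because $g_{k'}(y^0)\le3/2$. Hence
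$$\hat z_l+2\theta\ge f_l(y^0)\ge z_l-3K^{2e_l}\lambda_lw_l ,$$
which implies the left inequality for $l$. $\square$

**Procedure 4: Simultaneous Refinement.** The call $\mathrm{Solve}_h$ uses $\Gamma=K^{D_{h-1}/2}$. Each block $I_p$ has a counter $\pi_p$ and the tolerance $\theta_p=\Gamma^{-\pi_p}$. Initially there is one block, with counter 0, and $\hat z=0$. A block is *ready* if $p=1$ or $\pi_{p-1}\ge\pi_p+5$.

The procedure performs $12r-6$ rounds and returns $\hat z$. A round has three steps, all of which use the blocks, counters and estimates from the start of the round.

1. Run Procedure 1 at $(v_p,\theta_p)$ for every block.
2. For each ready block $I_p=\{l\}$ of length one, run Procedure 1 at $(l-1,\theta_p\Gamma^{-5})$. Set $\hat z_l=\mu$ and add 1 to $\pi_p$.
3. For each longer ready block $I_p$, form its child with radius $U_p$. On the child call $\mathrm{Solve}_{h-1}$, obtaining $\zeta$, and then $\mathrm{Verify}_{h-1}(\zeta,\Gamma^{-2})$. If this accepts, add $KU_p\zeta_l$ to $\hat z_l$ for $l\in I_p$, and add 1 to $\pi_p$. Otherwise halve the block, giving both halves its counter. The children are processed simultaneously.

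New estimates are truncated to $[-1,1]$. The procedure stops and returns 0 if $k'>E_h$, if Procedure 1 fails, if a child is not normalized, or if there are more than $r$ blocks. The counters always satisfy $\pi_1\ge\pi_2\ge\cdots$, as Procedure 2 requires.

**Lemma 3.6.** If the instance has a chain of weight at most $E_h$ and noise $\eta\le K^{-2D_h}$, then $\mathrm{Solve}_h$ returns $\hat z$ with $\|\hat z-z\|_\infty\le K^{-D_h}$.

**Proof.** We use induction on $h$. We first show that throughout the call
$$|\hat z_l-z_l|\le\theta_p\qquad\text{for all }p\text{ and all }l\in I_p, \tag{3.7}$$
and that only heavy blocks are halved. Initially (3.7) holds by normalization, and truncation cannot increase an error.

Suppose that (3.7) holds at the start of a round. Every counter is then at most $12r-7$, and $\eta\le\Gamma^{-12r}$. Thus $\eta\le\theta_p\Gamma^{-5}$ for every $p$. If $I_p$ is ready, all earlier estimates have error at most $\theta_p\Gamma^{-5}$. By Lemma 3.1(b), no run of Procedure 1 fails, and a ready block of length one gets error at most $K^{4E}\theta_p\Gamma^{-5}\le\theta_p/\Gamma$.

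Consider a longer ready block. By Lemma 3.3 its child is normalized and has a chain of weight at most $E$. Since $\Gamma\ge K^{10E}$, the noise of this chain is at most
$$(1+nK^E)\Gamma^{-5}\le\Gamma^{-4}=K^{-2D_{h-1}} .$$
If $\zeta$ is accepted, Lemma 3.5 and (3.1) bound the error of the new estimates by
$$KU_p\cdot K^{4E+\sigma_{h-1}}\Gamma^{-2}=K^{9E+1+\sigma_{h-1}}\Gamma^{-2}\theta_p\le\theta_p/\Gamma .$$
This holds whether or not the block is heavy, so (3.7) is preserved.

If the block is not heavy, the induction hypothesis shows that $\zeta$ has error at most $K^{-D_{h-1}}=\Gamma^{-2}$. By Lemma 3.4(a) it is accepted. Thus only heavy blocks are halved. By (3.4) there are at most $r$ blocks, and the procedure does not stop early.

It remains to count progress. Suppose that $\tau$ rounds have been completed, $s$ of which contained a halving. We claim that
$$\pi_p\ge\tau-s-5(p-1)\qquad\text{for all }p .$$
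A round with a halving leaves $\tau-s$ unchanged, and it decreases neither the counter nor the block index of any level. In any other round, all ready blocks advance. A block that is not ready already has
$$\pi_p\ge\pi_{p-1}-4\ge(\tau+1)-s-5(p-1).$$
This proves the claim. At the end $s\le r-1$ and $p\le r$, so $\pi_p\ge6r$. Since $\Gamma^{-6r}=K^{-D_h}$, the lemma follows from (3.7). $\square$

Let $H$ be the least integer with $t^H\ge3k$.

**Lemma 3.7.** $\mathrm{Solve}_H$ can be carried out as a sequence of batches whose precisions sum to $O(k\psi(k))$, a batch of factorizations being counted as precision 1.

**Proof.** Apart from recursive calls, a pass or round needs $O(r)$ auxiliary LPs and factorizations. Each has the size of the current instance, and we perform them one after another. The sizes of the children sum to at most that size. We let all children follow the same fixed schedule, idling when they have nothing to do. The work done at any moment then forms one batch.

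This holds even for calls whose instances have no suitable chain, because every instance is normalized and the numbers of blocks, passes and rounds are bounded unconditionally.

The number $V_h$ of batches in $\mathrm{Verify}_h$ satisfies $V_h\le(\kappa+1)(O(r)+V_{h-1})$, with $V_{-1}=0$. Hence $V_h=O(r(2\kappa)^{h+1})$. When $\mathrm{Verify}_h$ is started with tolerance $K^{-D_h}$, all tolerances in its recursion lie between $K^{-D_h}$ and $K^{14E_h-D_h}\le1$. Its batches thus have precision $D_h$.

The tolerances in $\mathrm{Solve}_h$ lie in $[K^{-2D_h},1]$. So the sum $P_h$ of its precisions satisfies
$$P_h\le12r\big(O(r)D_h+P_{h-1}+V_{h-1}D_{h-1}\big),\qquad P_{-1}=0 .$$
Dividing by $D_h=3rD_{h-1}$ gives
$$\frac{P_h}{D_h}\le4\,\frac{P_{h-1}}{D_{h-1}}+4V_{h-1}+O(r^2),\qquad\text{so}\qquad \frac{P_h}{D_h}=O\big(r^2(8\kappa)^h\big).$$
Since $t^{H+1}<3kt^2$, we obtain
$$P_H=O\big(k\,t^4\kappa^3(24\kappa^2)^H\big).$$
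Finally $H\le1+\log(3k)/\log t$, and the choice of $t$ gives $P_H=O(k\psi(k))$. $\square$

We can now prove the main result.

**Theorem.** Under (A1) and (A2), an exact optimal solution of (LLP) can be computed deterministically from $O(k\psi(k))$ ordinary LPs and orthogonal factorizations, each of size $O(n)$. The precisions of these LPs sum to $O(L\psi(k))$ bits. In total they take
$$O\big(\sqrt n\,L\,\psi(k)\big)$$
interior-point iterations, each of which solves one linear system of order $O(n)$.

**Proof.** Apply $\mathrm{Solve}_H$ to the instance of Lemma 2.1. Its cost is as stated, by Lemma 3.7, (2.4) and $k\log K=O(L)$. By Lemma 3.6 and $D_H\ge5k$, it gives each $z_l^*$ to within $n\Delta^2K^{-5k}<1/(2\Delta^2)$. The $z_l^*$ are rational with a common denominator at most $\Delta$, so continued fractions recover them exactly.

It remains to find a point of
$$\mathcal Q=\{x:\ Ax\ge b,\ Cx\le z^*,\ \|x\|_\infty\le\Delta\}.$$
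This set is nonempty, and all its points are optimal. We use the usual finite termination argument, compare [20].

There are at most $3n$ inequalities, and at a vertex of $\mathcal Q$ each slack is zero or at least $\Delta^{-2}$. Call an inequality *implicit* if it is tight on all of $\mathcal Q$. Averaging vertices gives a point of $\mathcal Q$ at which all other slacks are at least $\beta_0=1/(3n\Delta^2)$.

Relax all inequalities by $\delta=(10n\Delta)^{-5}$. Every point of the relaxed set is within $d\Delta\delta$ of $\mathcal Q$ in the maximum norm [4]. The implicit slacks at such a point are therefore at most $\delta'=n^2\Delta^2\delta$ in absolute value.

After a Phase I, maximize the sum of $\min\{\text{slack},\beta_0\}$ over the relaxed set to within $\delta$, with slacks measured in the original inequalities. At the resulting point, every inequality that is not implicit has slack at least $\beta_0-\delta-3n\delta'>\beta_0/2$. This identifies the implicit ones.

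Project the point orthogonally onto the affine space on which they are tight. The point moves by at most its Euclidean distance to $\mathcal Q$, so each slack changes by at most $\delta'$. The projection therefore lies in $\mathcal Q$. These last LPs need $O(L)$ bits of precision. $\square$

## 4. Further Remarks

Assumption (A2) can be removed by making Phase I one more level.

**Corollary 4.1.** Under (A1) alone, $O(\sqrt n\,L\,\psi(k))$ iterations suffice to solve (LLP) exactly, or to find that it is infeasible, or to find that some level is unbounded.

**Proof.** Let $\mathbf 1$ be the vector of ones. For $R=\Delta$ and $R=2\Delta$, solve
$$\text{lex minimize}\quad(x_0,Cx)\qquad\text{subject to}\quad Ax+x_0\mathbf 1\ge b,\quad x_0\ge0,\quad\|x\|_\infty\le R .$$
Both problems satisfy (A2) and have size $O(n)$. Expansion along the column of $x_0$ and the right-hand side bounds their subdeterminants by $O(n^2\Delta^2)$.

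If (LLP) is feasible, it has a vertex, and all its vertices lie in the smaller box. So it is infeasible exactly when the optimal $x_0$ is positive. If (LLP) has an optimum, a vertex attains it, and the two runs give equal values.

Conversely, suppose that $x_0=0$ and the values are equal. The solution for $R=\Delta$ is then locally optimal for (LLP). It is globally optimal, since every point other than the solution on a segment towards a lexicographically better point is itself better. $\square$

The LP solver is used only as a subroutine, so faster solvers carry over.

**Corollary 4.2.** Under (A1), the same task takes $O(n^{2.38}L\,\psi(k))$ arithmetic operations.

**Proof.** The deterministic algorithm of van den Brand [3, Theorem 1.1] solves a bounded standard-form LP with $O(n)$ variables in $O(n^{2.38}\log(n/\delta))$ operations, with relative error $\delta$ in the objective and in the equations. For an auxiliary LP, take $\delta=K^{-O(D)}$ sufficiently small. A short step towards the known interior point then restores feasibility. Each batch of factorizations and matrix products takes $O(n^{2.38})$ operations [5]. $\square$

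In the *lexicographic min-max* problem, the order of priorities is not given in advance. One lexicographically minimizes the vector $Cx$, sorted in nonincreasing order, subject to $Ax\ge b$. Max-min fair allocation over a polyhedron and strict Chebyshev approximation have this form. We use the sorting-network relaxation of Goemans [11]. Namyar et al. [15] combine sorting networks with big $\mathcal M$ weights for the same problem.

**Corollary 4.3.** Under (A1), the bounds of Corollaries 4.1 and 4.2 hold for the lexicographic min-max problem.

**Proof.** Take a sorting network with $O(k\log^2k)$ comparators [2], and introduce a variable for each wire segment. Set the inputs equal to $Cx$. For a comparator with inputs $\alpha,\alpha'$, upper output $\gamma$ and lower output $\gamma'$, impose
$$\gamma+\gamma'=\alpha+\alpha',\qquad\gamma\ge\alpha,\qquad\gamma\ge\alpha' .$$
Minimize the vector of outputs lexicographically.

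To see that this is correct, mark the $l$ largest inputs and let the network sort the marks. At no comparator does the sum of the marked variables decrease. So, for each $l$, the first $l$ outputs sum to at least the $l$ largest inputs. The output vector is therefore lexicographically at least the sorted vector $Cx$, and exact sorting attains equality.

The new constraint matrix has full column rank, and the size is $O(n\log^2k)$. Each new column has $O(1)$ nonzero entries, all equal to $\pm1$. Expansion along these columns bounds the subdeterminants by $2^{O(k\log^2k)}\Delta$. Thus $L$ grows by a factor $O(\log k)$, and all these factors are absorbed by $\psi(k)$. $\square$

The constants in the method are large, and we make no claim about its practical speed. We have counted iterations and arithmetic operations, and have not analyzed rounding. The factor $\psi(k)$ comes from a polylogarithmic loss at each height of the recursion and a single loss polynomial in $t$. We do not know whether it can be removed, which would give $O(\sqrt nL)$ iterations for any number of phases.
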